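# Subtree Heights and the Rate of Flexible Random Walk-based In-network Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Flexible Random-Compute algorithm of Gillani, Vyavahare and Bagchi, the operands of a function with a binary tree schema perform random walks through the queues of a network and are combined wherever they meet. We ask how its rate depends on the shape of the schema. Call a rate sustainable if the backlog is almost surely sublinear in time, and let $H$ be the sum of the heights of all subtrees of the schema. On every connected network, every rate up to $1/(100\Gamma H)$ is sustainable, where $\Gamma$ is the maximum degree times the largest effective resistance. This is tight up to a constant on regular networks whose Green function has bounded $\ell^4$ norm: above $C/H$, the backlog grows linearly with positive probability, for every schema and every placement of the sources. These networks include regular expanders, hypercubes and tori of fixed dimension at least three. On them, a balanced formula in $K$ operands has rate $\Theta(1/K)$ and a chain has rate $\Theta(1/K^2)$, although forwarding all operands to the sink achieves $\Omega(1/K)$. When exactly one node has maximum degree, we prove a lower bound that does not depend on the shape. In particular, attaching one pendant node to a regular expander of fixed degree raises the rate of the chain to $\Omega(1/K)$.

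**Keywords:** in-network computation, random walks, queueing networks, effective resistance

## 1 Introduction

In-network computation combines data on its way to the sink, so that fewer packets have to be carried. Gillani, Vyavahare and Bagchi [7] proposed two decentralised algorithms for functions whose computation schema is a binary tree. In both, packets perform simple random walks. Fixed Random-Compute assigns each operation to a node in advance, while Flexible Random-Compute performs it at any node where its operands meet. They bound the rate of the first algorithm and leave the rate of the second open.

Their rate bounds see the schema only through the number $K$ of operands. The question of this paper is whether its *shape* matters. For example, does it matter how a long product is bracketed? In the flexible algorithm there is a reason why it should. A packet whose partner has not yet been computed keeps walking, and takes transmission slots from packets that could make progress. We show that on well-connected regular networks this cost is measured, up to constants, by
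$$H=\sum_{\alpha\text{ internal}}h(\alpha),$$
where $h(\alpha)$ is the height of the subtree rooted at the schema node $\alpha$.

**Our contributions**

1. We prove that on every connected network the flexible algorithm sustains all rates up to $1/(100\Gamma H)$, where $\Gamma$ is the maximum degree times the largest effective resistance (Theorem 1). Sustaining a rate means having an almost surely sublinear backlog.
2. We prove a matching upper bound $O(1/H)$ for regular networks whose Green function has bounded $\ell^4$ norm (Theorem 2). Above the bound, the backlog grows linearly with positive probability. On these networks, computing a chain formula in the network is slower than plain forwarding by a factor of order at least $K$.
3. We prove a lower bound independent of the shape when a single node has maximum degree (Theorem 3). Congestion makes that node a meeting point, although the algorithm never designates it.

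**Related work** Rates of in-network computation with controlled routing are studied in [1, 13]. Random walk forwarding without computation is studied in [6], which gives a rate of order $(1-\lambda_2)/K$ on regular graphs. A bound of the same order is stated for Fixed Random-Compute in [7]. We know of no earlier bound on the rate of the flexible algorithm that depends on the shape of the schema. Work on coalescing random walks [4, 10, 11] concerns a single batch of particles, any two of which may merge, and involves no queues.

Several of our tools are borrowed. The potential in Lemma 2 is a weighted form of the one that Coppersmith, Tetali and Winkler [5] use for two tokens moved by an adversary. The traffic equation is that of Goodman and Massey [8], and the decomposition of a tree into long paths is standard [2]. Proving instability by induction from a large initial state follows [3, 12]. Condensation at a node of largest degree is known for zero-range processes [14].

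**Paper organization** Section 2 gives the model and Section 3 the algorithm. Section 4 states and discusses the results, Section 5 proves them, and Section 6 lists what remains open.

## 2 Modelling Assumptions

### 2.1 Network and Data Generation Model

The network is a connected simple graph $G=(V,E)$ with $n$ nodes and maximum degree $d_{\max}$. It has a set $V_s=\{u_1,\dots,u_K\}$ of $K\ge2$ distinct sources and a sink $u_s$. Time is slotted. In each slot each source independently generates an operand with probability $\beta\in(0,1]$. The $\ell$-th operands of the $K$ sources form *round* $\ell$.

Let $P$ be the transition matrix of simple random walk on $G$, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Let $R(x,y)$ be the effective resistance, and put
$$R_{\max}=\max_{x,y}R(x,y),\qquad \Gamma=d_{\max}R_{\max}.$$
Since $R_{\max}\ge1/\deg(y)$ for every $y$, we have $\Gamma\ge1$.

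For a $d$-regular graph, let $\Pi$ be the matrix with all entries $1/n$. The *Green function* $g$ is the symmetric matrix with $(I-P)g=I-\Pi$ and $\Pi g=0$. Put
$$B(G)=\max_x\Big(\sum_y g(x,y)^4\Big)^{1/4}.$$
The identity $dR(x,y)=g(x,x)+g(y,y)-2g(x,y)$ gives $\Gamma\le4B(G)$.

### 2.2 The Function Schema

The schema $\mathcal T$ is a rooted tree with one leaf for each source, in which every internal node has two children. Leaves have height $0$, and $h$ is the height of the root. We will use
$$\max\{K-1,\ h^2/2\}\le H\le Kh.$$

A round is *started* once one of its operands has been generated, *full* once all have been, and *finished* once its result has reached the sink.

## 3 The Flexible Random-Compute Algorithm

A packet holds the value of one schema node for one round. Let $Q_t(v)$ be the number of packets at node $v$ at time $t$, and let $N_t=\sum_vQ_t(v)$. The network starts empty. Slot $t$ leads from time $t$ to time $t+1$ in three steps.

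1. Every nonempty node independently sends a uniformly chosen packet to a uniformly chosen neighbour.
2. The sources generate new operands.
3. Whenever two packets at the same node belong to the same round and to sibling schema nodes, they are replaced by the packet for their parent. This is repeated until no such pair remains. A result at the sink leaves the network.

The sink relays packets other than results. Step 3 is the combining rule of [7, Section 2.3].

## 4 Performance Metric and Our Results

In [7] a rate is called stable if the queue lengths have a proper limiting distribution. For the flexible algorithm no $\beta\in(0,1)$ is stable in this sense, for a reason familiar from assembly queues [9]. Each round that is started but not full has a packet in the network. So $N_t$ is at least the absolute difference between the numbers of operands generated by $u_1$ and $u_2$, which is of order $\sqrt t$. We therefore ask only that the output keep up with the input.

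**Definition 1 (Sustainable rate).** The rate $\beta$ is *sustainable* if $N_t/t\to0$ almost surely.

The number of started, unfinished rounds lies between $N_t/K$ and $N_t$. Hence $\beta$ is sustainable exactly when results reach the sink at long-run rate $\beta$ almost surely.

**Theorem 1 (Lower bound).** *For every connected network, every schema and every placement of the sources and the sink, all rates $\beta\le 1/(100\,\Gamma H)$ are sustainable.*

**Theorem 2 (Upper bound).** *For every $B$ there is a constant $C=C(B)$ with the following property. Let $G$ be regular with $B(G)\le B$. For every schema, every placement of the sources and the sink, and every $\beta\ge C/H$,*
$$\mathbb P\Big[\liminf_{t\to\infty}N_t/t>0\Big]>0 .$$
*In particular $\beta$ is not sustainable.*

**Theorem 3 (A single hub).** *Suppose that exactly one node has degree $d_{\max}$ and all others have degree at most $d'<d_{\max}$. For every schema and every placement, $\beta$ is sustainable if*
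$$\beta\le\frac1{\Gamma K}\min\Big\{\frac1{50},\ \frac{d_{\max}}{d'}-1\Big\}.$$

**Rate results: Discussion and examples** For regular networks with bounded $B(G)$, Theorems 1 and 2 say that the rate is $\Theta(1/H)$: all rates below $c/H$ are sustainable and none above $C/H$ is.

We have $B(G)\le1/(1-\lambda_2)$, so this covers complete graphs and all regular expanders. For Cayley graphs of abelian groups, the Hausdorff–Young inequality gives
$$B(G)\le\Big(\frac1n\sum_{i\ge2}(1-\lambda_i)^{-4/3}\Big)^{3/4}.$$
This is bounded for hypercubes. It is also bounded for the tori $\mathbb Z_m^D$ with fixed $D\ge3$, because $|\xi|^{-8/3}$ is then locally integrable. Table 1 gives examples. Its middle rows show that $K$ and the order of $h$ do not determine the rate.

*Table 1: Rates on regular networks with bounded $B(G)$.*

| Schema | Height | $H$ | Rate |
|---|---|---|---|
| Complete binary tree | $\log_2K$ | $2K-2-\log_2K$ | $\Theta(1/K)$ |
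| One chain of $\sqrt K$ leaves joined to a balanced tree | $\Theta(\sqrt K)$ | $\Theta(K)$ | $\Theta(1/K)$ |
| $\sqrt K$ chains of $\sqrt K$ leaves joined by a balanced tree | $\Theta(\sqrt K)$ | $\Theta(K^{3/2})$ | $\Theta(K^{-3/2})$ |
| Chain $((x_1\oplus x_2)\oplus x_3)\oplus\cdots$ | $K-1$ | $K(K-1)/2$ | $\Theta(K^{-2})$ |

For comparison, letting every operand walk to the sink and computing there sustains all rates up to $1/(50\Gamma K)$; see the end of Section 5.2. Combining packets never increases their number, yet for the chain it loses a factor of order at least $K$.

Now attach a pendant node to a $d$-regular network. This raises $R_{\max}$ by at most $1$ and creates a unique node of maximum degree. For fixed $d$ and bounded $B(G)$, Theorem 3 gives rate $\Omega(1/K)$ for every schema, even though the new node is neither a source nor the sink.

The intuition for $H$ is as follows. With $N$ packets in the network, two given packets need about $N$ slots to meet, so $\alpha$ is computed after about $h(\alpha)N$ slots. A round holds roughly one packet for each operation still to be done. Its packets therefore live for about $HN$ slots in total, and Little's law suggests a threshold at $\beta H\approx1$. This picture fails when one queue holds almost everything. That happens in Theorem 3 and must be excluded in Theorem 2.

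## 5 Proofs

We write $\mathcal F_t$ for the history up to time $t$. Constants hidden in $O(\cdot)$ and $o(\cdot)$ may depend on $G$, $\mathcal T$ and $\beta$. Each arrival at a node triggers fewer than $K$ combinations, so every queue changes by $O(1)$ per slot.

### 5.1 Queue Growth and Meeting Times

By Brouwer's theorem there is $\rho\in[0,1]^V$ with
$$\rho=\min\{1,\mu\},\qquad \mu(v)=\sum_u\rho(u)P(u,v)+\beta\mathbf 1\{v\in V_s\}.\tag{1}$$
Fix a solution and put $r=\mu-\rho\ge0$. Then $\sum_vr(v)=\beta K$, and $r(v)>0$ only if $\rho(v)=1$. For a regular graph we take $\rho\equiv1$, so that $r=\beta\mathbf 1_{V_s}$.

For a node and an interval of slots, consider the number of packets generated there, and the number generated or received there. Subtract from each the sum of its one-step conditional means. Let $\eta_t$ be the largest absolute value obtained, over all nodes and all intervals before time $t$. Azuma's inequality gives
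$$\mathbb P[\eta_t>x]\le O(t^2)\,e^{-\Omega(x^2/t)}.\tag{2}$$

**Lemma 1.** *Start from any state in which the nodes with $\rho(v)<1$ are empty. Then for all $v$ and $s\le t$,*
$$Q_t(v)\le Q_s(v)+r(v)(t-s)+O(\eta_t+1),$$
*with a constant that does not depend on the starting state.*

*Proof.* Put $D_v(i,j)=\sum_{k=i}^{j-1}(\mathbf 1\{Q_k(v)>0\}-\rho(v))$ and $D_v^*=\max_{i\le j\le t}D_v(i,j)\ge0$. Combination and delivery only remove packets, so for $i\le j\le t$,
$$Q_j(v)\le Q_i(v)+r(v)(j-i)+\sum_uP(u,v)D_u^*-D_v(i,j)+\eta_t.\tag{3}$$

If $\rho(v)=1$, then $D_v^*=0$. If $\rho(v)<1$, take $(i,j)$ attaining $D_v^*$, and move $i$ back to the last time at or before $i$ when $v$ was empty. This adds at most one idle slot, so it lowers $D_v(i,j)$ by at most $1$. Since $r(v)=0$, inequality (3) gives
$$D_v^*\le\sum_uP(u,v)D_u^*+\eta_t+1 .$$
The set $\{\rho<1\}$ is a proper subset of $V$, so the restriction of $P$ to it has spectral radius below $1$. Hence $D_v^*=O(\eta_t+1)$ for all $v$.

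Finally, apply (3) with $j=t$ and with $i$ the last time in $[s,t]$ when $v$ is empty, or $i=s$ if there is none. Then $D_v(i,t)\ge-1$, and the lemma follows. ∎

Regard delivery to the sink as an extra schema node of height $h+1$, placed above the root. It and the internal nodes are the $K$ *operations* of a round. An operation is *pending* until it is performed. In a full round it is *ready* if it is pending and no operation below it is. A full round has exactly as many packets as pending operations.

Fix a large horizon $T$, and let $\zeta$ be the first time that $\eta_t>T^{2/3}$. Before time $\zeta$, only $O(T^{2/3})$ rounds are started but not full. Call $s\le T$ *congested* if $s<\zeta$ and $N_s\ge T^{3/4}$, and in that case put $L=\lceil3\Gamma N_s\rceil$.

**Lemma 2.** *Suppose $\beta\Gamma K\le1/50$ and $T$ is large. If $s$ is congested and an operation is ready at time $s$, then*
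$$\mathbb P[\text{it is pending at time }s+L\text{ and }\zeta>s+L\mid\mathcal F_s]\le1/2 .$$

*Proof.* **A potential.** Let $U_v(x,y)\in[0,R_{\max}]$ be the voltage at $x$ when a unit current flows from $y$ to the grounded node $v$. It is symmetric in $x$ and $y$, and
$$\sum_{x'\sim x}\big(U_v(x',y)-U_v(x,y)\big)=\mathbf 1\{x=v\}-\mathbf 1\{x=y\}.$$
For weights $w\ge0$, put $M=\sum_vw(v)$, $M'=\sum_vw(v)\deg(v)$ and
$$\Psi(x,y)=\sum_vw(v)\deg(v)U_v(x,y)\in[0,\Gamma M].$$
A random walk step from $x$ changes $\Psi$ in expectation by $w(x)-\mathbf 1\{x=y\}M'/\deg(x)$.

Two packets at $x\ne y$ move independently, with probabilities $p=1/Q_t(x)$ and $q=1/Q_t(y)$. Applying the last formula in each variable, the expected change of $\Psi$ in the slot is
$$p\,w(x)+q\,w(y)-pq\,P(x,y)M'/\deg(y).$$
The last term is symmetric in $x$ and $y$. Unless both packets are alone in their queues, we may assume $q\le1/2$. They then meet with probability at least $p(1-q)P(x,y)\ge pqP(x,y)$. Moreover $M'/\deg(y)\le\Gamma M$. So $\Psi+\Gamma M\mathbf 1\{\text{they have met}\}$ has drift at least $p\,w(x)+q\,w(y)$.

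Let $X_t,Y_t$ be the positions of the two operands of the ready operation. Given a stopping time $\sigma_0\ge s$ at which they have not yet met, let $\sigma\ge\sigma_0$ be the first time they meet or are both alone. Optional stopping gives, for $\mathcal F_s$-measurable $w$,
$$\mathbb E\Big[\sum_{\sigma_0\le t<\sigma}\Big(\frac{w(X_t)}{Q_t(X_t)}+\frac{w(Y_t)}{Q_t(Y_t)}\Big)\,\Big|\,\mathcal F_{\sigma_0}\Big]\le2\Gamma M.\tag{4}$$

**Reaching a long queue.** Let $\sigma_0$ be the first time from $s$ on that one of the two packets is in a queue of length at least $T^{1/4}$. Some node holds at least $N_s/n$ packets at time $s$, and so holds at least $T^{1/4}$ for the next $\sqrt T$ slots. Before $\sigma_0$, the first packet moves with probability at least $T^{-1/4}$ per slot, and it needs $O(1)$ moves in expectation to hit that node. So with probability $1-o(1)$, either the packets meet or $\sigma_0$ occurs by time $s+\sqrt T$.

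**The packets are unlikely to be both alone.** Let $a\ge b$ be the lengths of their queues. Consider the decrease of $\log a$ in a slot in which they do not meet.

- If the packet in the longer queue stays, the decrease is $O(1/a)$.
- If only that packet moves, which has probability at most $1/a$, the decrease is at most $\log(a/b)+O(1)$.
- If both move, which has probability $1/(ab)$, the decrease is at most $\log a$.

The positive part of the decrease therefore has expectation $O(1/b)$. By (4) with $w\equiv1$, these positive parts have expected sum $O(1)$ between $\sigma_0$ and $\sigma$. For both packets to be alone, $\log a$ must fall from at least $\frac14\log T$ to $0$. This has probability $O(1/\log T)$.

**The time to meet.** Take $w(v)=Q_s(v)+r(v)L+O(T^{2/3})$, with the constant from Lemma 1. Then $Q_t\le w$ for $s\le t\le s+L$ with $t<\zeta$, and $M\le(1.06+o(1))N_s$. At these times each summand in (4) is at least $2$. By Markov's inequality, the probability in the lemma is at most
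$$\frac{\Gamma M}{L-\sqrt T}+o(1)<\frac12 .$$

For a delivery, use $\Psi(X_t,u_s)$ with the same weights. It lies in $[0,\Gamma M]$ and has drift at least $1$ at the same times until delivery, so the same bound holds. ∎

**Lemma 3.** *Let $W_t$ be a function of the state with $W_t=\Theta(N_t)$ and $W_{t+1}\le W_t+O(1)$. Suppose there is $c>0$ such that, for all large $T$ and all congested $s$,*
$$\mathbb E[W_{s+L}\mathbf 1\{\zeta>s+L\}\mid\mathcal F_s]\le W_s-cN_s .$$
*Then $\beta$ is sustainable.*

*Proof.* Put $s_0=0$. Let $s_{j+1}=s_j+L$ if $s_j$ is congested, and $s_{j+1}=s_j+\lceil T^{3/4}\rceil$ otherwise. Let $Y_j=W_{s_j}\mathbf 1\{s_j\le T,\ s_j<\zeta\}$.

If $s_j$ is congested, then $Y_{j+1}\le AY_j$ and $\mathbb E[Y_{j+1}\mid\mathcal F_{s_j}]\le(1-c')Y_j$, for constants $A$ and $c'>0$. Otherwise $Y_{j+1}=O(T^{3/4})$. Choose $p>1$ with $A^{p-1}(1-c')<1$. Then
$$\mathbb EY_{j+1}^p\le A^{p-1}(1-c')\,\mathbb EY_j^p+O(T^{3p/4}),$$
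so $\mathbb EY_j^p=O(T^{3p/4})$ uniformly in $j$.

Only the first $O(T^{1/4})$ of the $Y_j$ can be nonzero. Hence $\mathbb P[\max_jY_j\ge\varepsilon T]=O(T^{(1-p)/4})$ for each $\varepsilon>0$. On $\{\zeta>T\}$ we have $\max_{t\le T}N_t=O(\max_jY_j+T^{3/4})$. Now use (2) and the Borel–Cantelli lemma along $T=2^k$. ∎

### 5.2 Sustainable Rates

*Proof of Theorem 1.* Since $K\le2H$, Lemma 2 applies. For an operation $\alpha$ of a started round, put
$$Z_\alpha=\sum_{\alpha'\text{ pending, at or below }\alpha}2^{\operatorname{dist}(\alpha,\alpha')}.$$
Let $W_t$ be the sum of $\log(1+Z_\alpha)$ over all started rounds and all their operations. Each term is nonincreasing in time, and $W_t=\Theta(N_t)$.

At most $2^i$ operations lie at distance $i$ below $\alpha$, and none do unless $i<h(\alpha)$. So $1+Z_\alpha\le4^{h(\alpha)}$, and a new round adds at most $(H+h+1)\log4\le3H\log4$ to $W$.

Let $s$ be congested, and let $\alpha$ be pending in a full round. Every pending operation that is not ready has a pending child, whose weight in $Z_\alpha$ is twice its own. These children are distinct, so ready operations carry at least half of $Z_\alpha$. Write $Z_\alpha'$ for the value at time $s+L$, multiplied by $\mathbf 1\{\zeta>s+L\}$. Lemma 2 gives $\mathbb E[Z_\alpha'\mid\mathcal F_s]\le\frac34Z_\alpha$. By Jensen's inequality and $Z_\alpha\ge1$,
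$$\mathbb E[\log(1+Z'_\alpha)\mid\mathcal F_s]\le\log(1+Z_\alpha)-\log\tfrac87 .$$

Full rounds have $N_s-O(T^{2/3})$ pending operations in total. On $\{\zeta>s+L\}$, at most $\beta L+O(T^{2/3})$ rounds start between $s$ and $s+L$. Therefore
$$\mathbb E[W_{s+L}\mathbf 1\{\zeta>s+L\}\mid\mathcal F_s]\le W_s-\big(\log\tfrac87-9\beta\Gamma H\log4-o(1)\big)N_s .$$
Since $\log\frac87>0.133$ and $0.09\log4<0.125$, Lemma 3 applies. ∎

*Proof of Theorem 3.* Let $z$ be the node of maximum degree, and put
$$\rho(v)=\deg(v)\Big(\frac1{d_{\max}}+\beta\sum_{i=1}^KU_z(v,u_i)\Big).$$
Then $\rho(z)=1$, and for $v\ne z$ we have $\rho(v)\le(d'/d_{\max})(1+\beta\Gamma K)\le1$. The identity for $U_z$ gives $\mu=\rho+\beta K\mathbf 1_{\{z\}}$. So $\rho$ solves (1), and $r$ vanishes outside $z$.

By Lemma 1, only $O(T^{2/3})$ packets lie outside $z$ before time $\zeta$. A full, unfinished round with all its packets at $z$ consists of a single result. Let $W_t$ be the number of started, unfinished rounds. At a congested time, $N_s-o(N_s)$ of these are ready for delivery. By Lemma 2, the expectation in Lemma 3 is at most
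$$W_s-N_s/2+\beta L+o(N_s),$$
and $\beta L\le0.03N_s+1$. So Lemma 3 applies. ∎

For plain forwarding, each packet leaves the transmission queues on reaching the sink. Lemma 1 and the delivery case of Lemma 2 are unchanged. Taking $W_t=N_t$ in Lemma 3 gives the bound $W_s-N_s/2+\beta KL+o(N_s)$. So all rates up to $1/(50\Gamma K)$ are sustainable, as claimed in Section 4.

### 5.3 Unsustainable Rates

In this section $G$ is regular and $B(G)\le B$. The constants $k_0,q,\kappa,\kappa',\gamma,\delta$ and $C_0,\dots,C_4$ depend only on $B$. Since $C\le\beta H\le K^2$, by taking $C$ large we may assume that $K$, and hence $n$, exceeds any given function of $B$.

The eigenvalues of $I-P$ are at most $2$, so $g(x,x)\ge\frac12(1-\frac1n)\ge\frac13$. Call two nodes *far* if $g(x,y)\le0.05$. Any $k_0=\lfloor(20B)^4\rfloor+1$ distinct nodes include a far pair. Two leaves are far if their sources are.

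In each round, give every leaf a *token*. It sits at the source until the operand is generated, and then follows the packet containing that operand. A pair of leaves is *open* until its lowest common ancestor is computed, and *closed* afterwards. A pair can close only when its tokens are at the same node.

We reveal the transmissions of a slot one node at a time, in $n$ *substeps*. In the substep of $v$, each packet that began the slot at $v$ moves with probability $1/Q_t(v)$. Generation and combination move no tokens.

**Lemma 4.** *If $\beta\ge C_0/K$, where $C_0=16k_0$, then $\liminf N_t/t>0$ almost surely.*

*Proof.* Repeatedly choose a lowest schema node with at least $k_0$ remaining leaves below it, select a far pair among those leaves, and delete its subtree. Each step deletes fewer than $2k_0$ leaves. We obtain $m\ge K/(4k_0)$ far pairs joined by disjoint paths in $\mathcal T$. Thus a packet carries at most one token of an open selected pair.

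Let $\Phi_t$ be the sum, over started rounds and selected pairs, of $g(x,y)$ for an open pair with tokens at $x,y$, and of $1/3$ for a closed pair. A substep increases $\Phi$ by at most $1/n$ in expectation. Closing a pair does not increase it, and a new round adds at most $0.05m$. The increments are bounded, so almost surely
$$\tfrac13m\beta t-(B+1)mN_t-o(t)\le\Phi_t\le t+0.05\,m\beta t+o(t).$$
The lemma follows because $m\beta\ge4$. ∎

*Proof of Theorem 2.* By Lemma 4 we may assume $C/H\le\beta<C_0/K<1$. In particular $H\ge CK/C_0$. Put
$$a=\frac{H}{128k_0^2h},\qquad M_t=\frac{a\beta t}2 .$$
Then $a\le K/2$. Also $a$ is as large as we wish, because $H/h\ge\sqrt{(K-1)/2}$. We will load the network and then show that $N_t\ge a\beta t$ for ever, with positive probability.

**Loading the network.** For every $n_0$, the following state is reached with positive probability. All started rounds are full, the last $n_0$ of them have every operand still at its source, and there are at most $n$ others.

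To see this, note that $P$ is doubly stochastic. By Birkhoff's theorem, every directed edge is used by some permutation of $V$ that maps each node to a neighbour. Let all nodes transmit according to such permutations. Packets at distinct nodes then stay at distinct nodes, and an empty position can be steered to any source. We can therefore fill each node with exactly one packet, using $\lfloor n/2\rfloor$ operands from each of $u_1$ and $u_2$, and one from $u_3$ if $n$ is odd. Call these packets carriers.

From then on, let each node forward only its carrier, or the packet into which the carrier has been combined. Carriers never meet, and each of their rounds has at least two of them, so those rounds never finish. Operands of later rounds stay at their sources. Let every source generate until it has produced $\lfloor n/2\rfloor+n_0$ operands.

Restart from this state with the clock set to $t_0=\lceil n_0/\beta\rceil$. The $n_0$ rounds count as started at time $t_0$. The carrier rounds are omitted from all sums over rounds. By (2), with probability tending to $1$ as $n_0\to\infty$,
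$$\eta_t\le t^{2/3}\quad\text{for all }t\ge t_0,\tag{5}$$
where $\eta$ is now measured from $t_0$. On this event, for large $n_0$, Lemma 1 gives
$$Q_t(v)\le2\beta t=(4/a)M_t\quad\text{for all }v\text{ and }t\ge t_0.\tag{6}$$

**Pairs along long paths.** Link each internal node of height at least $2$ to one child of greatest height. This partitions the internal nodes into paths. The nodes of a path of length $\ell$ have heights $1,\dots,\ell$, so $\sum\ell=K-1$ and $H\le\sum\ell^2$.

For each node of a path, choose a leaf at or below a child that is not on the path. Cut the path, from the bottom, into $J=\lfloor\ell/k_0\rfloor$ blocks of $k_0$ nodes and a remainder. In each block select a far pair among the chosen leaves.

Number the pairs of a path $1,\dots,J$ from the bottom. They close in this order, at distinct schema nodes. The paths in $\mathcal T$ joining them are disjoint, so no packet carries two tokens of open pairs of the same path.

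**A measure of closeness.** For a probability vector $w$, Hölder's inequality gives
$$|(gw)(x)|\le B(\max w)^{1/4}.\tag{7}$$
Let $A=\frac1q\sum_{j=1}^qP^j=\Pi+\frac1q(P-P^{q+1})g$. Its entries are at most $1/n+2B/q$. By (7), we can fix $q$ so that all entries of $Ag$ have absolute value at most $0.01$ for large $n$. Put $\kappa=0.01/(qB)$ and
$$b=\frac\kappa q\sum_{j=1}^q\sum_{k=0}^{j-1}P^kg .$$
This matrix is symmetric, its entries have absolute value at most $0.01$, and $(P-I)b=-\kappa(g-Ag)$.

Let $w$ be a probability vector with $\max w\le\delta$, where $\delta$ will be small enough that $B\delta^{1/4}\le0.005$. Define
$$\Psi(x,y)=g(x,y)-(gw)(x)-(gw)(y),\qquad \chi_w=\frac{B+1+\min\{\Psi,\ \Psi/2+0.05+b\}}{B+1.2}.$$
Thus $|\Psi-g|\le0.01$, and a step from $x$ changes $\Psi$ in expectation by $w(x)-\mathbf 1\{x=y\}$. Call $(x,y)$ *cold* if the minimum equals $\Psi$, and *hot* otherwise. We need four properties.

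(a) The numerator of $\chi_w$ lies in $[0.99,\,2B+2]$, so $\chi_w\le2$. On the diagonal the minimum is at least $0.2$, so $\chi_w(x,x)\ge1$.

(b) A cold pair has $\Psi\le0.12$, so $\chi_w\le(B+1.12)/(B+1.2)=:e^{-4\gamma}$. A hot pair has $\Psi>0.08$, so $g>0.07$. In particular far pairs are cold.

(c) A step from $x$ changes $\chi_w$ in expectation by at most
$$\big(2w(x)-\kappa'\mathbf 1\{\text{hot}\}\big)\chi_w,\qquad\kappa'=0.03\kappa/(B+1).$$
Indeed, the new minimum is at most the new value of the branch that was smaller before the step, and $(P-I)b\le-0.06\kappa$ at a hot pair. The same holds for a step from $y$.

(d) Replacing $w$ by $w'$ multiplies $\chi_w$ by at most $1+3B\|w-w'\|_1$.

**The drift of one round.** Fix a time $\tau>t_0$ and *deterministic* probability vectors $w_t$, for $t_0\le t\le\tau$, such that
$$\max w_t\le\delta,\qquad\|w_{t+1}-w_t\|_1\le C_1/M_t,\qquad C_1=21C_0.\tag{8}$$
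Call time $t$ *good* if
$$M_tw_t(v)\le Q_t(v)\le\delta M_t\quad\text{for all }v.$$

Fix a started round and a path. Let $\chi_i$ be the value of $\chi_{w_t}$ at the tokens of pair $i$ if that pair is open, and $1$ if it is closed. Put
$$Z_t=\sum_{j=0}^Jz_j,\qquad z_j=e^{\gamma j}\prod_{i\le j}\chi_i .$$
If $f$ pairs are closed, then $Z_t\ge z_f=e^{\gamma f}$. When the round starts all its pairs are cold, so $Z\le\sum_{j\ge0}e^{-3\gamma j}=:e^{\gamma C_4}$.

Let $t$ be good. Among the first $j$ pairs, let $k_j$ be the number that are open, and $m_j$ the number that are open and hot. Let $p_t$ be the conditional probability that some packet of this round moves in slot $t$. We claim that, with $C_2=4+3BC_1$,
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+\frac1{M_t}\sum_jz_j\Big(C_2k_j-\frac{\kappa'}\delta m_j\Big)+O\Big(\frac{p_t}t+\frac1{t^2}\Big).\tag{9}$$

A substep changes at most one factor $\chi_i$. By (c) and goodness, each generated token of an open pair $i\le j$ contributes, in the substep of its node, at most
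$$z_j\big(2-(\kappa'/\delta)\mathbf 1\{\text{hot}\}\big)/M_t$$
to the expected change of $z_j$. Every hot pair has a generated token, since two tokens at their sources are far. After the substeps, replace $w_t$ by $w_{t+1}$. By (d), this adds at most $3BC_1k_jz_j/M_t+O(t^{-2})$ to $z_j$. By (a), closing pairs does not increase $z_j$.

In these bounds, $z_j$ and hotness take their current values. These equal their values at time $t$ unless a packet of the round has already moved in the slot, and each bound is in any case $O(1/t)$ in absolute value. This proves (9).

Now fix $\delta$ so small that also $(4\gamma+\log2)C_2\delta/\kappa'\le\gamma$. A term of the sum in (9) is positive only if $m_j<C_2\delta k_j/\kappa'$. In that case $j=f+k_j$, and (a) and (b) give
$$z_j\le e^{\gamma f}\,e^{\gamma k_j}\,e^{-4\gamma(k_j-m_j)}\,2^{m_j}\le Z_t\,e^{-2\gamma k_j}.$$
With $C_3=C_2\sum_{k\ge1}ke^{-2\gamma k}$, we obtain
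$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1+C_3/M_t)Z_t+O(p_t/t+t^{-2}).$$

Define
$$\Lambda_t=\prod_{s=t}^{\tau-1}\Big(1+\frac{C_3}{M_s}\Big),\qquad F_t=\Big(J-\frac1\gamma\log(\Lambda_tZ_t)\Big)_+ .$$
Since $F_t$ is a convex nonincreasing function of $\Lambda_tZ_t$, and $Z_t\ge1$, Jensen's inequality gives
$$\mathbb E[F_{t+1}\mid\mathcal F_t]\ge F_t-O(p_t/t+t^{-2}).$$

Let $F_{\rm start}$ be the value of $F$ when the round starts, and sum $F_t-F_{\rm start}$ over all paths and all started rounds. There are $O(t)$ such rounds, and their values of $p_t$ add up to at most $n$. So the sum has drift at least $-O(1/t)$ at good times. Its increments are $O(1)$, because a slot moves or generates packets in at most $n+K$ rounds and changes every other term by $O(1/t)$. Apply Azuma's inequality to the sum stopped at the first time that is not good. Outside an event of probability $e^{-\Omega(\tau^{1/3})}$,
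$$\text{all }t\in[t_0,\tau)\text{ are good}\quad\Longrightarrow\quad\sum F_\tau\ge\sum F_{\rm start}-O(\tau^{2/3}).\tag{10}$$

**Choosing the weights.** Take $K$ large enough that $4/a\le\delta$. Suppose that (5) holds, and that there is a first time $\tau$ with $N_\tau<a\beta\tau$. Then $\tau>t_0$, and $N_t\ge a\beta t-O(1)$ on $[t_0,\tau]$. We construct weights for which all these times are good.

Put $\theta=a\beta/(20C_0)\le1/20$, $t_{-1}=t_0$ and $t_{k+1}=\lceil(1+\theta)t_k\rceil$ for $k\ge0$. For each $k\ge0$ with $t_{k-1}\le\tau$, let
$$\omega_k(v)=\Big(Q_{t_{k+1}\wedge\tau}(v)-\beta(t_{k+1}-t_{k-1})\mathbf 1\{v\in V_s\}-O(t_{k+1}^{2/3})\Big)_+,$$
with the constant from Lemma 1. That lemma gives $Q_t\ge\omega_k$ for all $t\in[t_{k-1},\,t_{k+1}\wedge\tau]$. Since $\beta K\le C_0$, for large $n_0$ we have
$$\sum_v\omega_k(v)\ge0.95\,a\beta t_k-2\theta\beta Kt_k-o(t_k)\ge0.8\,a\beta t_k\ge M_{t_{k+1}}.$$

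Let $w^{(k)}$ be $\omega_k$ normalised to have sum $1$. Then $M_tw^{(k)}\le Q_t$ on the same interval, and (6) gives $\max w^{(k)}\le\delta$. On $[t_k,t_{k+1}]$, let $w_t$ interpolate linearly from $w^{(k)}$ to $w^{(k+1)}$. Then
$$\|w_{t+1}-w_t\|_1\le2/(\theta t_k)\le C_1/M_t .$$
So (8) holds, and all times in $[t_0,\tau)$ are good.

These weights depend on the future. However, for a given $\tau$ they are determined by $O(\log\tau)$ integer vectors with entries $O(\tau)$, so there are only $e^{O(\log^2\tau)}$ possible sequences. Take a union bound over these sequences and over all $\tau>t_0$. With probability tending to $1$ as $n_0\to\infty$, the implication (10) holds for every such sequence satisfying (8). We may therefore apply it to the one just constructed.

**Counting the packets.** Since $\Lambda_\tau=1$, we have $F_\tau\le J-f$, the number of open pairs on the path. A full round has at least as many packets as open pairs, counted over all paths. Only $O(\tau^{2/3})$ started rounds are not full. So (10) gives
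$$N_\tau\ge\sum F_{\rm start}-o(\tau).\tag{11}$$

If $C\ge512k_0^2C_3/\gamma$, then
$$\frac1\gamma\log\Lambda_t\le\frac{4C_3}{\gamma a\beta}\log\frac\tau t\le h\log\frac\tau t .$$
For each path put $y=(J-C_4)_+\le h$. A round that starts at a time $t\ge\tau e^{-y/(2h)}$ has $F_{\rm start}\ge y/2$ on this path. By (5), the number of such rounds is at least
$$\beta\tau\big(1-e^{-y/(2h)}\big)-o(\tau)\ge\frac{\beta\tau y}{4h}-o(\tau).$$
This count includes the $n_0$ initial rounds when $t_0\ge\tau e^{-y/(2h)}$.

Paths shorter than $\ell_0=2k_0(C_4+1)$ contribute at most $\ell_0K$ to $\sum\ell^2$, and $\ell_0K\le H/2$ for large $C$. All other paths have $y\ge\ell/(2k_0)$. Hence $\sum y^2\ge H/(8k_0^2)$, and (11) becomes
$$N_\tau\ge\frac{\beta\tau}{8h}\sum y^2-o(\tau)\ge2a\beta\tau-o(\tau).$$

All error terms are uniform in $\tau\ge t_0$. For large $n_0$ this contradicts $N_\tau<a\beta\tau$. So from the loaded state, $N_t\ge a\beta t$ for all $t\ge t_0$ with probability tending to $1$ as $n_0\to\infty$. That state is reached from the empty network with positive probability, which proves the theorem. ∎

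## 6 Conclusion and Future Work

On regular networks with bounded $B(G)$, the rate of Flexible Random-Compute is $\Theta(1/H)$ for every schema and every placement. For an associative operation, the choice of bracketing therefore changes the rate by a factor of up to order $K$. On regular expanders of fixed degree, one extra pendant node restores a rate of $\Omega(1/K)$ for every schema.

**Future work: A sharp threshold** We have not shown that the sustainable rates form an interval. For $C/H\le\beta<C_0/K$, we prove linear growth with probability close to $1$ after a large backlog at the sources, and with positive probability from the empty network. We do not prove that it occurs almost surely in this range.

**Future work: Other networks** Theorem 2 does not cover cycles or two-dimensional tori, where $\Gamma$ is unbounded. It would be interesting to know whether Theorem 1 is tight there for the worst placement of the sources. It is also open whether the dependence on $H$ returns in an irregular network with two nodes of maximum degree.
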